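# Recursive Least Squares with Short Memory Is Blind to Coherent Anomalies

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A channel can be monitored by thresholding the prediction error of an adaptive filter. We ask whether the Recursive Least Squares (RLS) prediction error preserves the signal-to-noise ratio of an anomaly. For a tone and independent regressors it does, up to constants, for every filter length $M$ and forgetting factor $\lambda$. We prove that this fails on a tapped delay line with white Gaussian input. If $\lambda^M\to0$, tones and smooth channel changes vanish from the prediction error relative to the noise. The Receiver Operating Characteristic (ROC) curve of a detector with a fixed window then collapses to the diagonal. The condition $\lambda^M\to0$ is sharp. Over a wide range of such forgetting factors, the $\ell_1$-regularized (SPARLS) estimator detects the same anomalies as if it knew the channel.

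**Keywords:** Adaptive filtering, anomaly detection, independence assumption, random Hankel matrices

## 1. INTRODUCTION

The prediction error of an adaptive filter is a convenient alarm signal, since the filter computes it anyway. Babadi and Tarokh [3] threshold this error to detect changes in a sparse channel. They argue that the SPARLS algorithm [2] has a lower error than RLS under normal conditions, and their simulations give it a better ROC curve.

A high error level does not by itself make a poor detector. A filter that amplified noise and anomalies by a common factor would only need a higher threshold. One must therefore ask whether RLS amplifies the two equally. The test anomaly of [3] suggests where to look. It raises 50 adjacent taps to values uniform in $[0.05,0.15]$, so $12/13$ of its expected energy lies in a constant profile, whose output is narrowband.

The classical analysis of RLS [9] concerns memory that is long compared with the filter. Large-system analyses treat independent regressors [16], or the eigenvalue distribution of the error covariance [15]. For random Toeplitz and Hankel matrices, there are results on limiting spectra [6], smallest singular values [12], and the zeros of the associated Padé polynomials [7]. Closest to the phenomenon below is the numerical finding of Bogomolny and Giraud [5] that eigenvectors of such matrices are multifractal in frequency. We know of no earlier analysis of the response of a long, short-memory RLS filter to an anomaly.

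In this paper, we show that RLS suppresses such anomalies, relative to the noise, once its memory is short compared with its length. The effect is caused by the shift structure of the regressors. The main step of the proof shows that a random interpolation problem for band-limited functions has no solution of finite, nonzero mean power.

Section 2 describes the filter, the anomalies and the detector. Section 3 states and discusses the results, and Section 4 concludes. The main proof is in the Appendix.

## 2. ADAPTIVE DETECTION OF COHERENT ANOMALIES

### 2.1 Adaptive Filtering Setup

Let $x(n)\sim\mathcal{CN}(0,1)$ and $\eta(n)\sim\mathcal{CN}(0,\sigma^2)$, $n\in\mathbb Z$, be independent circular Gaussian variables, with $\sigma>0$ fixed. The regressor and the observation are

$$\mathbf x(n):=[x(n),\dots,x(n-M+1)]^T,\qquad d(n):=\mathbf w^*\mathbf x(n)+\eta(n)+s(n).$$

Here $\mathbf w$ is the fixed normal channel and $s$ is the contribution of the anomaly. In the steady state, the estimate $\hat{\mathbf w}(n)$ minimizes

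$$\frac1{2\sigma^2}\sum_{k\ge0}\lambda^k\big|d(n-k)-\hat{\mathbf w}^*\mathbf x(n-k)\big|^2+\gamma\|\hat{\mathbf w}\|_1,\tag{1}$$

where $0<\lambda<1$. We take $\gamma=0$ for RLS and $\gamma>0$ for SPARLS. The prediction error is $\xi(n):=d(n)-\hat{\mathbf w}^*(n-1)\mathbf x(n)$.

All limits are taken as $M\to\infty$, and $\lambda$ may depend on $M$. The ratio of the filter length to its memory is

$$c:=M\log(1/\lambda).$$

### 2.2 The RLS error filter

Let $\mathbf C(n):=\sum_{k\ge0}\lambda^k\mathbf x(n-k)\mathbf x^*(n-k)$, and define

$$\phi_0(n):=1,\qquad \phi_k(n):=-\lambda^{k-1}\mathbf x^*(n-k)\mathbf C^{-1}(n-1)\mathbf x(n)\quad(k\ge1).$$

Direct substitution gives

$$\sum_{k\ge0}\phi_k(n)\mathbf x(n-k)=\mathbf 0,\tag{2}$$

$$\xi^{\mathsf{RLS}}(n)=\sum_{k\ge0}\phi_k(n)\big(\eta(n-k)+s(n-k)\big).\tag{3}$$

Thus $\|\phi(n)\|_2^2$ is the noise gain. By weighted least squares, $\phi(n)$ minimizes $\sum_k\lambda^{-k}|\phi_k|^2$ subject to (2) and $\phi_0=1$. The minimum is

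$$Z(n)=1+\lambda^{-1}\mathbf x^*(n)\mathbf C^{-1}(n-1)\mathbf x(n)=\frac{\det\mathbf C(n)}{\lambda^M\det\mathbf C(n-1)}.\tag{4}$$

Write $x_k:=x(-k)$. We call a random sequence $(f_k)_{k\ge0}$ *covariant* if, for every real $\theta$, the family $(e^{ik\theta}x_k,e^{-ik\theta}f_k)_k$ has the same law as $(x_k,f_k)_k$. Its frequency response $\hat f(\theta):=\sum_kf_ke^{ik\theta}$ is then stationary in $\theta$. The minimum property shows that $\phi(0)$ is covariant.

### 2.3 The anomalies and the detector

For a sequence $a$, let $\|a\|_V:=\sup_n|a(n)|+\sum_n|a(n+1)-a(n)|$. Fix a constant $B$. A *coherent anomaly* is either a channel change

$$s(n)=\frac{a(n)}{\sqrt M}\sum_{m=0}^{M-1}u(m)e^{i\omega m}x(n-m),\qquad \|a\|_V,\ \|u\|_V\le B,$$

or a tone

$$s(n)=a(n)e^{i\omega n},\qquad\|a\|_V\le B.$$

The deterministic quantities $a$, $u$ and $\omega$ may depend on $M$. In particular, $a$ may switch the anomaly on and off at arbitrary times. The constant profile in [3] has $\omega=0$ and $u$ constant on the last half of the taps.

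The detector compares $S:=\sum_{t=0}^{t_0-1}|\xi(-t)|^2$ with a threshold. Testing at time $0$ is no restriction, since $a$ can be shifted. Let $S_1$ and $S_0$ be the values of $S$ with and without the anomaly, for the same input and noise.

## 3. PREDICTION ERROR ANALYSIS

### 3.1 Main Results

PROPOSITION 3.1. *Consider RLS and any sequence of coherent anomalies.*

*(a) If $t_0=o(M)$ and $\min(t_0,\log M)=o(c)$, then $S_1/S_0\to1$ in probability.*

*(b) If $t_0$ is fixed and $c\to\infty$, then the ROC curve converges to the diagonal:*

$$\sup_{\tau>0}\big|\mathbb P(S_1>\tau)-\mathbb P(S_0>\tau)\big|\to0.$$

PROOF. See the Appendix. □

The growth of $c$ in part (b) may be arbitrarily slow. The next proposition shows that it cannot be dropped.

PROPOSITION 3.2. *Consider RLS with $c\le c_0$, $t_0=1$ and $s(n)=e^{i\omega n}$. Then $\mathbb P(S_1>1)-\mathbb P(S_0>1)$ is at least a positive constant depending only on $c_0$ and $\sigma$.*

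PROOF. Put $\phi:=\phi(0)$ and $R:=e^{c_0}$. The variable $\log\det\mathbf C(n)$ is integrable, by Hadamard's inequality and Lemma A.2. Stationarity and (4) give $\mathbb E\log Z(0)=c$. Since $1\le\|\phi\|_2^2\le Z(0)$, the event $E:=\{\|\phi\|_2\le R\}$ has probability at least $1/2$.

The average of $|\hat\phi|$ over the circle is at least $|\phi_0|=1$. By covariance, the response $\mu:=\hat\phi(-\omega)$ satisfies

$$\mathbb E\{|\mu|1_E\}\ge\tfrac12,\qquad \mathbb E\{|\mu|^21_E\}\le R^2.$$

Cauchy–Schwarz gives $\mathbb P(E,\,|\mu|\ge1/4)\ge1/(16R^2)$.

Given the input, the prediction error has law $\mathcal{CN}(\mu,\sigma^2\|\phi\|_2^2)$. The probability that its modulus exceeds $1$ increases strictly with $|\mu|$. By compactness, the increase over $\mu=0$ is bounded below when $|\mu|\ge1/4$ and $1\le\|\phi\|_2\le R$. □

We now turn to SPARLS, using a standard argument for the Lasso [4].

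PROPOSITION 3.3. *Suppose that $\mathbf w$ has at most $L\ge1$ nonzero taps and that*

$$L^2\log^3M\ll\frac1{1-\lambda}\le M.$$

*Let $\gamma=K\log M/(\sigma^2\sqrt{1-\lambda})$, where $K=K(B,\sigma)$ is large enough. Then, for any sequence of coherent anomalies and each fixed $n$,*

$$\xi^{\mathsf{SPARLS}}(n)-\eta(n)-s(n)\to0\quad\text{in probability}.$$

PROOF. Put $\beta:=K\sqrt{1-\lambda}\log M$ and $\bar{\mathbf C}:=(1-\lambda)\mathbf C(n-1)$, and let

$$\mathbf b:=(1-\lambda)\sum_{k\ge1}\lambda^{k-1}\mathbf x(n-k)\big(\eta(n-k)+s(n-k)\big)^*.$$

Each entry of $\bar{\mathbf C}-\mathbf I$ and of $\mathbf b$ is a Gaussian polynomial of degree at most two. Its variance is $O(1-\lambda)$, and its mean has modulus at most $B^2/\sqrt M\le B^2\sqrt{1-\lambda}$. Such polynomials have exponential tails. With probability tending to one, all these entries therefore have modulus at most $\beta/2$.

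Let $\mathbf h:=\hat{\mathbf w}(n-1)-\mathbf w$, and let $J$ be the support of $\mathbf w$. On the above event, optimality in (1) gives

$$\mathbf h^*\bar{\mathbf C}\mathbf h\le3\beta\|\mathbf h_J\|_1-\beta\|\mathbf h_{J^c}\|_1.$$

Hence $\|\mathbf h\|_1\le4\sqrt L\|\mathbf h\|_2$. Since $L\beta\to0$, the left side is eventually at least $\|\mathbf h\|_2^2/2$. It follows that $\|\mathbf h\|_1\le24L\beta$. Finally, $\|\mathbf x(n)\|_\infty=O(\sqrt{\log M})$ in probability, so $\mathbf h^*\mathbf x(n)\to0$. □

### 3.2 Discussion

Consider a memory in the range $L^2\log^3M\ll1/(1-\lambda)\ll M$. It is long enough to learn a sparse channel and much shorter than the filter. For a fixed window and a coherent anomaly, the SPARLS statistic is asymptotically that of a detector that knows $\mathbf w$. The RLS detector is asymptotically no better than guessing, however large the fixed signal-to-noise ratio is.

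The independence assumption gives a different answer. If the regressors were independent $\mathcal{CN}(\mathbf 0,\mathbf I)$ vectors, the phases of $\phi_1,\phi_2,\dots$ would be independent and uniform given their moduli. Then $|\hat\phi(\omega)|^2/\|\phi\|_2^2$ would have mean $1$ and second moment at most $2$. By the Paley–Zygmund inequality, it would exceed $1/2$ with probability at least $1/8$, for all $M$ and $\lambda$.

On the delay line, this ratio still has mean $1$, by covariance. The Appendix shows that it nevertheless tends to zero in probability. The error filter places almost all its gain on a random set of frequencies of vanishing measure. Noise always excites those frequencies, while a coherent anomaly usually misses them. A mean square analysis cannot reveal this.

The results are asymptotic, and the proof of Proposition 3.1 gives no rate. They do not predict the curves in [3], where $c\approx2$ and the anomaly also has a random component. Proposition 3.3 concerns the exact minimizer of (1).

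## 4. CONCLUSION

We have shown that a long RLS filter on a tapped delay line does not preserve the signal-to-noise ratio of tones and smooth channel changes. Its prediction error loses them when $\lambda^M\to0$, and this threshold is sharp. This gives a rigorous separation between the ROC curves of RLS and SPARLS, without the independence assumption.

## 5. REFERENCES

[1] M. Aizenman and S. Warzel. *Random Operators*. American Mathematical Society, 2015.

[2] B. Babadi, N. Kalouptsidis, and V. Tarokh. SPARLS: The sparse RLS algorithm. *IEEE Transactions on Signal Processing*, 58(8):4013–4025, 2010.

[3] B. Babadi and V. Tarokh. Regularized recursive least squares for anomaly detection in sparse channel tracking applications.

[4] P. J. Bickel, Y. Ritov, and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37(4):1705–1732, 2009.

[5] E. Bogomolny and O. Giraud. Statistical properties of structured random matrices. arXiv:2012.14322, 2020.

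[6] W. Bryc, A. Dembo, and T. Jiang. Spectral measure of large random Hankel, Markov and Toeplitz matrices. *Annals of Probability*, 34(1):1–38, 2006.

[7] S. Dostoglou and P. Valettas. On the clustering of Padé zeros and poles of random power series. arXiv:2401.11532, 2024.

[8] R. E. Edwards and G. I. Gaudry. *Littlewood–Paley and Multiplier Theory*. Springer, 1977.

[9] E. Eleftheriou and D. Falconer. Tracking properties and steady-state performance of RLS adaptive filter algorithms. *IEEE Transactions on Acoustics, Speech and Signal Processing*, 34(5):1097–1110, 1986.

[10] G. Heinig and K. Rost. *Algebraic Methods for Toeplitz-like Matrices and Operators*. Birkhäuser, 1984.

[11] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[12] A. Onatski and V. Kargin. The smallest singular value of large random rectangular Toeplitz and circulant matrices. arXiv:2412.17091, 2024.

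[13] A. Sen and B. Virág. The top eigenvalue of the random Toeplitz matrix and the sine kernel. *Annals of Probability*, 41(6):4050–4079, 2013.

[14] B. Simon and T. Wolff. Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians. *Communications on Pure and Applied Mathematics*, 39(1):75–90, 1986.

[15] A. Vakili and B. Hassibi. A Stieltjes transform approach for analyzing the RLS adaptive filter. In *Proceedings of the Allerton Conference*, 2008.

[16] W. Xiao and M. L. Honig. Large system transient analysis of adaptive least squares filtering. *IEEE Transactions on Information Theory*, 51(7), 2005.

## APPENDIX

## A. PROOF OF PROPOSITION 3.1

We sample the frequency response of the error filter at spacing $\pi/M$. In the limit, (2) becomes an interpolation problem on $\mathbb Z$ with independent coefficients. This Fourier viewpoint on random Toeplitz matrices is used in [13]. Varying one coefficient through a resonance is an idea from random operator theory [1, 14]. The difference quotient in Step 4 below is a classical Bezoutian [10].

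### A.1 The limiting problem

Call a polynomially bounded sequence $(f_j)_{j\in\mathbb Z}$ *half-band* if $\sum_jh_jf_j=0$ for every smooth periodic $h(\alpha)=\sum_jh_je^{ij\alpha}$ that vanishes near $[-\pi/2,\pi/2]$. For a nonnegative sequence, write

$$\langle f_j\rangle:=\limsup_{R\to\infty}\frac1{2R}\sum_{|j|\le R}f_j.$$

LEMMA A.1. *Let $X=(X_j)_{j\in\mathbb Z}$ be i.i.d. $\mathcal{CN}(0,1)$. Almost surely, every sequence $\psi$ such that $(\psi_j)$ and $(X_j\psi_j)$ are both half-band has $\langle|\psi_j|^2\rangle\in\{0,\infty\}$.*

PROOF. Let $\mathcal B$ consist of the entire functions with $|f(z)|\le C(1+|z|)^Ce^{\pi|\Im z|/2}$ for some $C$. By the Paley–Wiener–Schwartz theorem [11], these are the Fourier transforms of distributions supported in $[-\pi/2,\pi/2]$. Their restrictions to $\mathbb Z$ are exactly the half-band sequences. We use two consequences.

(i) If a sum of products of two members of $\mathcal B$ vanishes on $\mathbb Z$, it equals $q(z)\sin\pi z$ for a polynomial $q$. Indeed, its quotient by $\sin\pi z$ is entire and polynomially bounded. In particular, a member of $\mathcal B$ that vanishes on $\mathbb Z$ is zero.

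(ii) For $f\in\mathcal B$, we have $\langle|f(j+\frac12)|\rangle\le C\langle|f(j)|\rangle$. Indeed, $f(j+\frac12)=\sum_lh_lf(j+l)$ for any smooth periodic $h$ equal to $e^{i\alpha/2}$ near $[-\pi/2,\pi/2]$, and $h_l$ decays rapidly.

For a pair $P=(\psi,p)\in\mathcal B^2$, put $\|P\|:=\langle|\psi(j)|^2\rangle^{1/2}$. Let $V(X)$ be the space of pairs with $\|P\|<\infty$ and

$$p(j)=X_j\psi(j)\tag{5}$$

for all $j\in\mathbb Z$. Define $V_k$ in the same way, but without equation (5) at $j=k$. On these spaces $\|\cdot\|$ is a seminorm. We must show that it vanishes on $V$. The events below are obtained from projections of Borel sets, so they are measurable in the completed probability space.

Set $[P_1,P_2]:=\psi_1p_2-\psi_2p_1$. Almost surely $\langle|X_j|^2\rangle=1$, so $\langle|p(j)|\rangle\le\|P\|$ on $V_0$. By (ii) and Cauchy–Schwarz,

$$\big\langle\,|[P_1,P_2](j+\tfrac12)|^{1/2}\big\rangle\le C\big(\|P_1\|\|P_2\|\big)^{1/2},\qquad P_1,P_2\in V_0.\tag{6}$$

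Write $X=(\zeta,X')$, where $\zeta=X_0$ and $X'$ collects the other coordinates. The space $V_0$ depends only on $X'$.

*Step 1: $\dim V\le2$.* Call a pair $P$ decaying if $\|zP\|<\infty$. Fix $X'$, and suppose that two distinct values of $\zeta$ admit decaying solutions $P_1,P_2$ with $\psi_1(0)\psi_2(0)\ne0$. Then $[P_1,P_2](0)\ne0$. By (i), $z[P_1,P_2]=q(z)\sin\pi z$ with $q\ne0$. Hence $[zP_1,zP_2]=zq(z)\sin\pi z$, which contradicts (6).

At most one value of $\zeta$ therefore admits a decaying solution with $\psi(0)\neq0$. By shift invariance, almost surely every decaying member of $V$ vanishes on $\mathbb Z$, and so is zero.

If $P\in V$ and $P(\frac12)=0$, then $P/(z-\frac12)$ is a decaying member of $V$. Thus evaluation at $\frac12$ is injective on $V$, and $\dim V\le2$. Moreover, linearly independent $P_1,P_2\in V$ have $[P_1,P_2](\frac12)\ne0$. By (i) and (6), both have positive seminorm.

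Suppose now that the lemma is false. By ergodicity and the last paragraph, $\dim V$ is almost surely a constant, equal to $1$ or $2$, and $\|\cdot\|$ is a norm on $V$. Define the stationary sequence

$$\kappa_j(X):=\max_{0\ne P\in V(X)}\frac{|\psi(j)|^2}{\|P\|^2}.$$

Expanding in a basis of $V$ shows that $\langle\kappa_j\rangle<\infty$. The ergodic theorem then gives

$$0<\mathbb E\kappa_0<\infty.\tag{7}$$

Call $X'$ *good* if $\kappa_0(\zeta,X')>0$ for a set of $\zeta$ of positive measure. This event has positive probability. For good $X'$, linear combinations of solutions for two values of $\zeta$ give pairs $U,W\in V_0$ with

$$U(0)=(1,0),\qquad W(0)=(0,1).$$

Then $U+\zeta W\in V(\zeta,X')$ for every $\zeta$.

*Step 2: with positive probability, $X'$ is good and $V_0$ contains a pair $N\ne0$ with $\|N\|=0$.* If $\dim V=2$, take a nonzero $P\in V$ with $\psi(0)=0$. Then $P(0)=0$, and $N:=P/z$ works.

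Suppose that $\dim V=1$. For almost every good $X'$ and almost every $\zeta$,

$$\kappa_j(\zeta,X')=\frac{|\psi_U(j)+\zeta\psi_W(j)|^2}{\|U+\zeta W\|^2},\tag{8}$$

where $\psi_U$ and $\psi_W$ are the first components of $U$ and $W$.

Let $\zeta'$ be an independent copy of $\zeta$. Approximating $\kappa_0$ in $L^1$ by functions of finitely many coordinates shows that $\kappa_j(\zeta,X')-\kappa_j(\zeta',X')\to0$ in $L^1$ as $j\to\infty$. The convergence is almost sure along a deterministic subsequence.

Choose $\epsilon>0$ with $\mathbb P(\kappa_0>\epsilon)>0$. By mixing,

$$\mathbb P\big(X'\text{ good},\ \kappa_j(\zeta',X')>\epsilon\big)\to\mathbb P(X'\text{ good})\,\mathbb P(\kappa_0>\epsilon)>0.$$

With positive probability, this event therefore occurs for infinitely many $j$ in the subsequence. Fix a typical such $(\zeta',X')$. Along those $j$, equation (8) gives

$$\frac{|\psi_U(j)+\zeta\psi_W(j)|}{\sqrt{\kappa_j(\zeta',X')}}\to\|U+\zeta W\|\quad\text{for almost every }\zeta.$$

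Using two values of $\zeta$, we see that the vectors $(\psi_U(j),\psi_W(j))/\sqrt{\kappa_j(\zeta',X')}$ are bounded. Any limit point $(\alpha_1,\alpha_2)$ satisfies $\|U+\zeta W\|=|\alpha_1+\zeta\alpha_2|$ almost everywhere, and is therefore nonzero. By continuity and homogeneity,

$$\|y_1U+y_2W\|=|y_1\alpha_1+y_2\alpha_2|\quad\text{for all }y_1,y_2\in\mathbb C.$$

Take $N:=\alpha_2U-\alpha_1W$. It is nonzero because $N(0)=(\alpha_2,-\alpha_1)$.

*Step 3: almost surely, for every $j$,*

$$\psi(j)\chi(j)=0\quad\text{whenever }(\psi,p)\in V,\ \ (\chi,\tilde p)\in V_j,\ \ \|(\chi,\tilde p)\|=0.\tag{9}$$

It suffices to treat $j=0$. If (9) fails, then with positive probability $X'$ is good and some $N\in V_0$ has $\|N\|=0$ and $N(0)=(1,\zeta_*)$ for some $\zeta_*$. The pair $N+(\zeta-\zeta_*)W$ lies in $V(\zeta,X')$. Its first component equals $1$ at the origin, and its norm is $|\zeta-\zeta_*|\|W\|$. Hence

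$$\kappa_0(\zeta,X')\ge\frac1{|\zeta-\zeta_*|^2\|W\|^2}$$

for almost every $\zeta$. The right side is not integrable against the Gaussian law on $\mathbb C$. This contradicts (7).

*Step 4: conclusion.* Fix $X'$ and $N=(\chi,\tilde p)$ as in Step 2, such that (9) holds for almost every $\zeta$. The pair $zN$ satisfies (5) at every integer, for every $\zeta$. Write $v:=z\chi$ for its first component.

For $P=(\psi,p)\in V(\zeta,X')$ and $j\in\mathbb Z$, consider

$$N_j:=\frac{\psi(j)\,zN-v(j)P}{z-j}.$$

The first component of the numerator vanishes at $j$, and by (5) so does the second. Thus $N_j\in V_j$, and $\|N_j\|=0$ because $\|N\|=0$ and $\|P\|<\infty$. The first component of $N_j$ at $j$ is $(\psi v'-v\psi')(j)$. For almost every $\zeta$, (9) gives

$$\psi\,(\psi v'-v\psi')=0\quad\text{on }\mathbb Z.\tag{10}$$

For almost every $(y_1,y_2)$, the pair $P=N+y_1U+y_2W$ lies in $V(\zeta,X')$ for such a $\zeta$, namely $\zeta=p(0)/\psi(0)$. Letting $(y_1,y_2)\to0$, we obtain (10) with $\psi=\chi$. Since $\chi v'-v\chi'=\chi^2$, this says that $\chi^3=0$ on $\mathbb Z$. Then $zN$ vanishes on $\mathbb Z$, so $N=0$ by (i). This contradicts Step 2. □

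### A.2 The length of the error filter

We next show that (2) has a solution of moderate norm whose length is only slightly more than $M$. For $T\ge M$, let $Z_T(n)$ be the minimum of $\|\phi\|_2^2$ over sequences supported in $[0,T]$ that satisfy (2) and $\phi_0=1$.

LEMMA A.2. *The matrix $\mathbf H:=(x_{k+m})_{0\le k,m<M}$ satisfies $\mathbb E\log|\det\mathbf H|^2\ge M\log M-4M$. Moreover, for $1\le r\le M$,*

$$\mathbb E\log Z_{M+r}(n)\le\frac{5M}r,\qquad\mathbb P\big(Z_{M+r}(n)>M^9\big)=O(M^{-2}).$$

PROOF. Write $\mathbf H=\sum_lx_l\mathbf E_l$, and put $\mathbf A:=(\mathbf H^*\mathbf H+b\mathbf I)^{-1}$ for $b>0$. Since $\mathbf H$ is symmetric, $\mathbf I-\mathbf H\mathbf A\mathbf H^*=b\overline{\mathbf A}$. Gaussian integration by parts, $\mathbb E\{x_lF\}=\mathbb E\{\partial F/\partial\bar x_l\}$, gives

$$M\ge\mathbb E\operatorname{Tr}(\mathbf A\mathbf H^*\mathbf H)=b\,\mathbb E\sum_l\operatorname{Tr}(\mathbf A\mathbf E_l^*\overline{\mathbf A}\mathbf E_l).$$

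Let $\mathbf v:=(e^{ik\theta})_{0\le k<M}$, so that $\sum_le^{il\theta}\mathbf E_l=\mathbf v\mathbf v^T$. By Parseval's identity, the last sum equals

$$\int_0^{2\pi}(\mathbf v^T\mathbf A\bar{\mathbf v})^2\,\frac{d\theta}{2\pi}\ \ge\ (\operatorname{Tr}\mathbf A)^2.$$

Taking $b=y^2M$ yields $\mathbb E\operatorname{Tr}\mathbf A\le1/y$. Hence the singular values $s_k$ of $\mathbf H$ satisfy

$$\mathbb E\,\#\{k:s_k\le y\sqrt M\}\le2My.\tag{11}$$

Integrating (11) against $dy/y$ on $(0,1)$ proves the determinant bound.

Let $D(T):=\mathbb E\log\det\sum_{k=1}^T\mathbf x(k)\mathbf x^*(k)$. As in (4), $\mathbb E\log Z_T=D(T+1)-D(T)$. The variables $Z_T$ are at least $1$ and decrease in $T$, and Jensen's inequality gives $D(2M)\le M\log(2M)$. Therefore

$$r\,\mathbb E\log Z_{M+r}\le D(2M)-D(M)\le5M.$$

Finally, $Z_{M+r}(1)\le Z_M(1)\le1+\|\mathbf x(1)\|_2^2/s_{\min}^2$. Outside an event of probability $O(M^{-2})$, we have $\|\mathbf x(1)\|_2^2\le M^3$ and, by (11), $s_{\min}\ge M^{-5/2}$. Stationarity gives the bound for every $n$. □

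### A.3 The response to a coherent anomaly

The next lemma reduces every coherent anomaly to a single frequency.

LEMMA A.3. *Let $f$ be covariant and supported in a deterministic interval $J$ of at most $2M$ integers. For every coherent anomaly $s$,*

$$\mathbb E\Big|\sum_kf_ks(-k)\Big|\le C_B\big(\mathbb E|\hat f(0)|^{3/2}\big)^{2/3}\le C_B\big(\mathbb E\|f\|_2^2\big)^{1/2}.$$

PROOF. We use the Riesz–Stechkin theorem [8]: for $1<p<\infty$, multiplying Fourier coefficients by a sequence $a$ is an operator on $L^p(\mathbb T)$ of norm at most $C_p\|a\|_V$.

Let $\|\cdot\|_{(p)}$ be the $L^p$ norm over both the sample space and the circle. For a function stationary in $\theta$, it equals the $L^p$ norm at any one frequency. With Parseval's identity, this gives the second inequality.

The sequence $f^a_k:=a(-k)f_k$ is covariant, and $\|\widehat{f^a}\|_{(3/2)}\le C_B\|\hat f\|_{(3/2)}$. This proves the first inequality for tones.

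For a channel change, put $G(\theta):=M^{-1/2}\sum_{l\in J+[0,M)}x_le^{-il\theta}$. It is Gaussian with variance at most $3$. Hölder's inequality gives

$$\|G\widehat{f^a}\|_{(6/5)}\le\|G\|_{(6)}\|\widehat{f^a}\|_{(3/2)}\le C_B\|\hat f\|_{(3/2)}.$$

For $0\le m<M$, the coefficient of $e^{-im\theta}$ in $G\widehat{f^a}$ is $M^{-1/2}\sum_kf^a_kx_{k+m}$. Apply the multiplier $u(m)1_{\{0\le m<M\}}$ in $L^{6/5}$. The resulting function is stationary in $\theta$, by covariance, and its value at $\theta=-\omega$ is $\sum_kf_ks(-k)$. □

### A.4 Completion of the proof

Assume the hypotheses of part (a), which include those of part (b). Choose $\epsilon\to0$ so slowly that $\min(t_0,\log M)=o(\epsilon^2c)$, and put

$$r:=\lceil\epsilon M\rceil,\qquad T:=M+3r+t_0=M+o(M).$$

Let $\mathcal G$ be the event that $Z_{M+r}(-t)\le\lambda^{-r}$ for all $0\le t<t_0$. Lemma A.2 and Markov's inequality give $\mathbb P(\mathcal G^c)\le5t_0/(\epsilon^2c)$. When $\epsilon c\ge9\log M$, the same lemma also gives $\mathbb P(\mathcal G^c)=O(t_0/M^2)$. Hence $\mathbb P(\mathcal G)\to1$. On $\mathcal G$, the minimum property of the error filter gives

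$$\sum_k\lambda^{-k}|\phi_k(-t)|^2\le\lambda^{-(M+2r)},\qquad0\le t<t_0.\tag{12}$$

We combine the $t_0$ filters into one. Take independent $g_t\sim\mathcal{CN}(0,1)$, independent of the data, and set

$$\nu^2:=\sum_{t=0}^{t_0-1}\|\phi(-t)\|_2^2\ge t_0,\qquad\varphi_k:=\frac{1_{\mathcal G}}\nu\sum_{t=0}^{t_0-1}g_t\,\phi_{k-t}(-t),$$

with $\phi_k=0$ for $k<0$. Modulating the input leaves $\nu$ and $\mathcal G$ unchanged, and the $g_t$ are circular. Thus $\varphi$ is covariant. Also $\mathbb E\|\varphi\|_2^2\le1$, and (2) gives

$$\sum_k\varphi_kx_{k+m}=0,\qquad0\le m<M.\tag{13}$$

*The tail.* By (12), $\mathbb E\sum_{k\ge T+lM}|\varphi_k|^2\le\lambda^{r+lM}$ for each $l\ge0$. Apply Lemma A.3 to successive blocks of length $M$. Uniformly over coherent anomalies,

$$\mathbb E\Big|\sum_{k\ge T}\varphi_ks(-k)\Big|\le\frac{C_B\lambda^{r/2}}{1-\lambda^{M/2}}\to0.\tag{14}$$

*The head.* Let $f_k:=\varphi_k1_{\{k<T\}}$. We claim that $\hat f(0)\to0$ in probability. For $j\in\mathbb Z$, define

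$$X_j^M:=\frac1{\sqrt{2M}}\sum_{l=0}^{2M-1}x_le^{-i\pi jl/M},\qquad\psi^M_j:=e^{-i\pi j/2}\hat f(\pi j/M).$$

Any $2M$ consecutive $X_j^M$ are i.i.d. $\mathcal{CN}(0,1)$. The sequence $(|\psi_j^M|)_j$ is stationary, and $\mathbb E|\psi_j^M|^2\le1$. As a function of $j$, $\psi^M_j$ is a sum of exponentials with frequencies in $[-\pi/2,\pi/2+o(1)]$.

Multiplying the two sums gives

$$X_j^M\psi_j^M=\frac{e^{-i\pi j/2}}{\sqrt{2M}}\sum_{m=0}^{2M-1}y_me^{-i\pi jm/M},\qquad y_m:=\sum_{k<T}\varphi_kx_{(k+m)\bmod2M}.$$

The terms with $m\ge2M-T$ have frequencies in $[-\pi/2,\pi/2+o(1)]$ modulo $2\pi$. For $m<2M-T$ there is no wrap-around, and (13) gives $y_m=-\sum_{k\ge T}\varphi_kx_{k+m}$. Up to a factor of modulus $1/\sqrt2$, the sum of these terms is the sum in (14) for the channel change with

$$a=1,\qquad u(m)=1_{\{m<2M-T\}},\qquad\omega=-\pi j/M.$$

It therefore tends to zero in $L^1$, uniformly in $j$.

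The laws of $(X^M,\psi^M)$ are tight in the product topology. Let $(X,\psi)$ be any subsequential limit. For every smooth periodic $h$ vanishing near $[-\pi/2,\pi/2]$, we have shown that

$$\sum_jh_j\psi^M_j=0\ \text{ for large }M,\qquad\sum_jh_jX_j^M\psi_j^M\to0\ \text{ in }L^1.$$

These relations pass to the limit, because $(h_j)$ is summable and $\psi_j^M$ and $X_j^M\psi_j^M$ have first absolute moments at most $1$. The limiting sequences are polynomially bounded, by the Borel–Cantelli lemma. Taking a countable dense family of test functions, we conclude that $(\psi_j)$ and $(X_j\psi_j)$ are almost surely half-band.

By the ergodic theorem, $\langle|\psi_j|^2\rangle$ has expectation $\mathbb E|\psi_0|^2\le1$, so it is almost surely finite. Lemma A.1 holds for all sequences simultaneously, so it applies however $\psi$ depends on $X$. It gives $\langle|\psi_j|^2\rangle=0$, and hence $\psi_0=0$. This proves the claim.

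Since $\mathbb E|\hat f(0)|^2\le1$, the claim implies $\mathbb E|\hat f(0)|^{3/2}\to0$. Lemma A.3 and (14) now yield

$$\mathbb E\Big|\sum_k\varphi_ks(-k)\Big|\to0.\tag{15}$$

*The detector.* Let $\rho_t:=\sum_k\phi_k(-t)s(-t-k)$ be the response to the anomaly at time $-t$, for $0\le t<t_0$. Given the input, the sum in (15) is a centered Gaussian of variance $1_{\mathcal G}\|\rho\|_2^2/\nu^2$. Hence $\|\rho\|_2/\nu\to0$ in probability. By (3),

$$|\sqrt{S_1}-\sqrt{S_0}|\le\|\rho\|_2.$$

Given the input, $S_0$ has the law of $\sum_{t<t_0}\mu_t|g_t|^2$, where $\mu_t\ge0$ and $\sum_t\mu_t=\sigma^2\nu^2$. Its Laplace transform gives, for every $y>0$,

$$\mathbb P(S_0\le y\sigma^2\nu^2)\le e\,\mathbb E\prod_t\Big(1+\frac{\mu_t}{y\sigma^2\nu^2}\Big)^{-1}\le ey.$$

Therefore $S_1/S_0\to1$ in probability, which proves (a).

For fixed $t_0$, the same representation writes $S_0$ as the Gamma variable $\sum_{t<t_0}|g_t|^2$ times an independent positive factor. Thus $\log S_0$ has a density bounded by a constant depending only on $t_0$. Together with $\log S_1-\log S_0\to0$ in probability, this proves (b). □
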